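# Super-exponentially many local minima for softmax neurons with the square loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the expected square loss of a softmax neuron with bias can have super-exponentially many local minima, even when the neuron can represent the class probabilities exactly. Fix $\theta>0$ and let $K$ be large. Then *any* $K$ equally likely unit-variance Gaussian classes on a line, with means at least a constant $c(\theta)$ apart, give at least $K^{(1-\theta)K}$ local minima of accuracy at most $\theta$. For minima of fixed depth the exponent is optimal up to a constant factor. We also determine which continuous losses on the closed simplex exclude disjoint basins on all realizable examples. With three or more classes, the only norms that do so are the multiples of $\ell_1$.

## 1 INTRODUCTION

A softmax neuron has $K$ outputs and a weight matrix $W$. It maps a pattern $\mathbf x$ to the probability vector $\sigma(W\mathbf x)$, where $\sigma_i(z)=e^{z_i}/\sum_j e^{z_j}$. Given examples $(\mathbf x_t,y_t)$ and a loss $L$, its error function is

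$$E(W)=\sum_t L(y_t,\sigma(W\mathbf x_t)).$$

The examples are *realizable* if $E$ has a zero. The case $K=2$ is the logistic neuron.

Auer, Herbster and Warmuth [AHW95] constructed $n$ examples in dimension $d$ on which the logistic neuron with the square loss has $\lfloor n/d\rfloor^d$ local minima. They left open whether natural data can give exponentially many minima, and they proved that realizable data cannot. We show that with more outputs, data that are both natural and realizable can give more than exponentially many.

Take $K$ equally likely classes with densities $f_1,\dots,f_K$ on the line, and a neuron $p(x)=\sigma(b+wx)$ with one input and a bias. Its expected square loss, or Brier score, is $R(p)/K$, where

$$R(p)=\sum_{j=1}^K\int\|e_j-p(x)\|^2f_j(x)\,dx$$

and $e_j$ is the $j$th unit vector. For Gaussian classes with means $\mu_j$ and variance one, the posterior is $y(x)=\sigma\big((\mu_jx-\mu_j^2/2)_j\big)$. Then $R/K$ is, up to an additive constant, the mean error on the realizable examples $(x,y(x))$. This is the textbook setting for softmax regression.

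Our main result is that if the means are at least $5\sqrt{\ln r}$ apart, where $r$ is a large enough integer and $K\ge100r$, then $R$ has at least

$$\left(\frac{K}{25r}\right)^{(1-2/r)K}$$

local minima. The neuron has only $2K-2$ free weights. Each of these minima has accuracy at most $3/r$, although accuracy $1-r^{-2}$ is attainable. The means are otherwise arbitrary, and the theorem also covers non-Gaussian classes with equally small overlap.

For finitely many examples we prove a converse to the realizable case of [AHW95]. Consider a loss that is continuous on the closed simplex and vanishes exactly when its arguments agree. Either it is monotone along rays, so that their proof applies, or realizable examples with $d+2K-2$ inputs give $\lfloor cn/d\rfloor^{(K-1)d}$ local minima, where $c>0$ depends on the loss and on $K$. The square loss is of the second kind for every $K\ge3$.

Earlier counts concern scalar outputs. The construction of [AHW95] was adapted to the ReLU in [SS16], and expected numbers of critical points and minima on random samples are studied in [MBB20, MS26]. For the well-specified logistic neuron, enough sub-Gaussian data leave one minimum in a fixed ball [MBM18]. Spurious minima of an expected loss are known for networks with a hidden layer [SS18]. The closest result in spirit is that of [JZB+16], where the likelihood of certain well-separated *unlabelled* Gaussian mixtures has bad local maxima. Our data are labelled, there is no hidden layer, and the matching loss would make the problem convex [KW01]. A difference between two and three classes was noted for networks with the hinge loss in [LB18], and gradient flow for the softmax with the square loss is analysed in a noiseless model in [TWTE26]. We know of no published exponential lower bound on the number of minima of a softmax neuron on realizable data.

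Section 2 contains definitions and a lemma on sharp class boundaries. Section 3 proves the main result, and Section 4 proves an upper bound of $K^{O(K)}$ for minima of fixed depth. Section 5 treats general losses.

The idea of the main proof is that the square loss rewards hedging: a wrong prediction costs less when it is spread over many wrong classes. We let a few classes, the *guards*, be predicted correctly. Between two guards we spread the prediction over about $r$ classes whose data lie far away. Each of these lowers $R$ by about $1/r$ where it is. To reach its own data it must pass a guard, and to do so it must first give up that gain. There are nearly $K^K$ ways to choose where the classes go.

## 2 PRELIMINARIES

Adding the same number to all activations does not change the output, so we identify activation vectors with their projections onto $V=\{z\in\mathbf R^K:\sum_iz_i=0\}$.

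**Definition 2.1** An open set $U$ is a *basin of depth* $\gamma>0$ for a continuous function $F$ if $F$ attains its minimum over $U$, and exceeds that minimum by at least $\gamma$ everywhere on the boundary of $U$. A minimizer is called a *bottom*.

Bounded basins are the minimum-containing sets of [AHW95]. Bottoms of disjoint basins are distinct local minima.

**Definition 2.2** The densities $f_1,\dots,f_K$ are *$\beta$-separated* if they are continuous, $f=\sum_jf_j$ is everywhere positive, and $\mathbf R$ splits into consecutive intervals $I_1,\dots,I_K$ such that

$$\int_{\mathbf R\setminus I_j}f_j\le\beta\quad\text{and}\quad\int_{I_j}(f-f_j)\le\beta\qquad\text{for all }j.$$

A *classifier* is a function $p=\sigma(z)$ with $z_i(x)=b_i+w_ix$, and $w_i$ is the *slope* of class $i$. We also evaluate $R$ on limits of classifiers, formed as follows.

Split the classes into nonempty sets $C_1,\dots,C_q$, and choose affine activations $z_i$ and breakpoints $t_1<\dots<t_{q-1}$. The *glued function* $p^\infty$ equals the softmax of $(z_i)_{i\in C_a}$ on the $a$th interval, where the other classes get output zero. Let $p^s$ be the classifier with activations

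$$z_i(x)+s\sum_{k<a}(x-t_k),\qquad i\in C_a.$$

As $s\to\infty$, we have $p^s\to p^\infty$ off the breakpoints, so $R(p^s)\to R(p^\infty)$. For large $s$ all slopes in $C_a$ are below those in $C_{a+1}$.

Put $\Phi_a=\ln\sum_{i\in C_a}e^{z_i}$. We always add constants to the activations of each $C_a$ so that $\Phi_a(t_a)=\Phi_{a+1}(t_a)$. This does not change $p^\infty$.

**Lemma 2.3** *For separated densities and $q\ge2$, we have $R(p^s)<R(p^\infty)$ for all large $s$.*

**Proof.** The total outputs of $C_{a+1}$ and $C_a$ have ratio $\exp(\Phi_{a+1}-\Phi_a+s(x-t_a))$, and $|\Phi_{a+1}-\Phi_a|\le c|x-t_a|$ for some $c$. Hence at distance $h$ from the breakpoints, $\|p^s-p^\infty\|\le2qe^{-(s-c)h}$.

Let $u_a\ne u_a'$ be the left and right limits of $p^\infty$ at $t_a$, and let $\lambda=1/(1+e^{-\xi})$. Then $p^s(t_a+\xi/s)\to(1-\lambda)u_a+\lambda u_a'$. The function $H(u)=\sum_jf_j(t_a)\|e_j-u\|^2$ satisfies

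$$H((1-\lambda)u_a+\lambda u_a')=(1-\lambda)H(u_a)+\lambda H(u_a')-\lambda(1-\lambda)f(t_a)\|u_a-u_a'\|^2.$$

Now $\int(\lambda-1_{\xi>0})\,d\xi=0$ and $\int\lambda(1-\lambda)\,d\xi=1$. By dominated convergence,

$$s\,(R(p^s)-R(p^\infty))\to-\sum_af(t_a)\|u_a-u_a'\|^2<0.\qquad\square$$

## 3 MINIMA FOR SEPARATED CLASSES

**Theorem 3.1** *There is an absolute constant $r_0$ such that the following holds for all integers $r\ge r_0$ and $K\ge100r$. If $f_1,\dots,f_K$ are $r^{-2}$-separated, then $R$ has at least $(K/25r)^{(1-2/r)K}$ disjoint basins of depth $1/(10r)$. Their bottoms are not global minima, and at each bottom the class with the largest output is correct with probability at most $3/r$.*

Throughout the proof $r$ is large, $O(\cdot)$ hides absolute constants, and $\nu=r^{-1/4}$.

### 3.1 GUARDS AND DISPLACED CLASSES

Choose guards $1=A_0<A_1<\dots<A_m=K$ so that between $r$ and $2r$ classes lie strictly between consecutive guards. The other classes are *displaced*. There are $N\ge(1-2/r)K$ of them.

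Divide the line into consecutive *zones* $Z_0,\dots,Z_{2m}$. The even zone $Z_{2k}$ is $I_{A_k}$, and an odd zone $Z_l$ is the union of the $r_l\in[r,2r]$ intervals between two guards. Let $n(l,l')$ be the number of even integers strictly between $l$ and $l'$.

An *assignment* is a partition of the classes into groups $G_0,\dots,G_{2m}$ with the following properties:

- $G_{2k}=\{A_k\}$, and $|G_l|=r_l$ for odd $l$.
- If $j$ is displaced, $I_j\subseteq Z_l$ and $j\in G_{l'}$, then $n(l,l')\ge9$.

To count assignments, cut the ordered list of displaced classes into four runs of length at most $\lceil N/4\rceil$. Permute each run arbitrarily, and then shift the list cyclically by $\lfloor N/2\rfloor$. This gives at least $N!/4^N$ permutations $\pi$, each of which moves every class by at least $N/4-1\ge18r$ places. Nine consecutive odd zones hold at most $18r$ intervals. So putting $j$ into $G_l$ when $I_{\pi(j)}\subseteq Z_l$ gives an assignment. Each assignment arises at most $\prod r_l!\le(2r)^N$ times. Their number is therefore at least

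$$\left(\frac N{8er}\right)^N\ge\left(\frac K{25r}\right)^{(1-2/r)K}.\tag{1}$$

Fix an assignment. For each guard $A$ let $x_A$ be a median of $f_A$. It lies in the interior of $I_A$. Let $\bar U$ be the closed set of classifiers that satisfy

(U1) $w_i\le w_j$ whenever $i\in G_l$ and $j\in G_{l+1}$,

(U2) $\sum_{i\ne A}p_i(x_A)\le\nu\,p_A(x_A)$ for every guard $A$.

Let $U$ be the open set where all these inequalities are strict. Sorting by slope recovers the groups, so different assignments have disjoint sets $U$. We shall show that $U$ is a basin.

Let $p^\circ$ be the glued function that is uniform on $G_l$ throughout $Z_l$. Its approximations lie in $\bar U$ for large $s$, so $\bar U$ is nonempty. Put $R^*=\inf_{\bar U}R$. We measure the distance of a function $p$ from $p^\circ$ by

$$\epsilon(x)=\|p(x)-p^\circ(x)\|,\qquad\delta_l=\int_{Z_l}\epsilon^2f,\qquad\delta=\max_l\delta_l.$$

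Let $p\in\bar U$ and let $A$ be a guard. Write $p_{>A}$ and $p_{<A}$ for the total outputs of the groups after and before $A$. By (U1), $p_{>A}/p_A$ is nondecreasing in $x$ and $p_{<A}/p_A$ is nonincreasing. So (U2) gives

$$p_{>A}\le\nu p_A\ \text{ for }x\le x_A,\qquad p_{<A}\le\nu p_A\ \text{ for }x\ge x_A.\tag{2}$$

On $Z_l$, every class outside $G_l$ has output at most $\min\{1,\epsilon\}$. Applying (2) at each intervening guard, we get

$$p_i(x)\le\nu^{n(l,l')}\min\{1,\epsilon(x)\}\qquad(x\in Z_l,\ i\in G_{l'},\ l'\ne l).\tag{3}$$

In particular, a displaced class $j$ has $p_j\le\nu^9\min\{1,\epsilon\}$ on $I_j$. Note that $\nu^9=\nu/r^2$.

We write $R_X$ for the part of $R$ that comes from $x\in X$. At a point of $I_j$, the term $f_j\|e_j-p\|^2$ is the *main* term and the others are *stray*. In any zone, $f$ has mass at most $3r$ and the stray densities have mass at most $2/r$.

### 3.2 EVERY ASSIGNMENT GIVES A BASIN

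**Lemma 3.2** *For $p\in\bar U$ and every $l$, we have $R_{Z_l}(p)-R_{Z_l}(p^\circ)\ge\delta_l/2-O(1/r)$.*

**Proof.** The difference equals $\delta_l+2\int_{Z_l}\sum_jf_j\,(p^\circ-e_j)\cdot(p-p^\circ)$. The stray terms of this integral contribute $O(1/r)$. In an even zone the main term vanishes. In an odd zone with neighbouring guards $A$ and $B$, the main inner product is

$$-\frac1{r_l}\sum_{i\notin G_l}p_i-p_j\ \ge\ -\frac{(1+\nu)(p_A+p_B)}r-\nu^9\epsilon\ \ge\ -\frac{4\epsilon}r.$$

By Cauchy–Schwarz, $\frac8r\int_{Z_l}\epsilon f\le8\sqrt{3\delta_l/r}\le\delta_l/2+O(1/r)$. $\square$

*Deleting* a set $S$ of classes means setting their outputs to zero and renormalizing.

**Lemma 3.3** *Let $p\in\bar U$, let $A\notin S$ be a guard, and let $X$ be an interval on which $\sum_{i\in S}p_i\le\nu p_A$. Suppose that $X$ misses $I_B$ for every guard $B\in S$. Then deleting $S$ raises $R_X$ by at most $O(\nu(\delta+1/r))$.*

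**Proof.** Let $\mu=\sum_{i\in S}p_i\le1/2$, and let $p'$ be the result of the deletion. Since $(1-\mu)^{-2}\le1+6\mu$,

$$\|e_j-p'\|^2-\|e_j-p\|^2\le6\mu\|p\|^2+2p_j1_{j\in S}\le8\mu.\tag{4}$$

Consider the part of $X$ in a zone that is separated from $I_A$ by $n$ guards. Each $n\ge0$ occurs for at most five zones. By (3), $\mu\le\nu^{n+1}$ there, and $\mu\le\nu^{n+1}\epsilon$ if the zone is odd. The stray terms therefore rise by at most $O(\nu^{n+1}/r)$.

Suppose the zone is $I_B$ for a guard $B$. Put $o_i=p_i/p_B$ for $i\ne B$, and let $o=\sum o_i$. Then

$$\|e_B-p\|^2=\frac{o^2+\sum o_i^2}{(1+o)^2}.$$

The derivative in $o_k$ has the sign of $o+o_k+o\,o_k-\sum o_i^2$, which is nonnegative for $o\le1$. Thus

$$\text{where }p_B\ge1/2,\text{ deleting other classes does not increase }\|e_B-p\|^2.\tag{5}$$

Where $p_B<1/2$ we have $\epsilon^2>1/4$, so (4) is at most $32\nu^{n+1}\epsilon^2$. Hence the main term rises by at most $O(\nu^{n+1}\delta)$.

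Suppose the zone is odd. Then $\|p\|^2\le2/r+2\epsilon^2$, so for the main term (4) is at most

$$12\nu^{n+1}(\epsilon/r+\epsilon^2)+2\min\{\nu^9,\nu^{n+1}\}.$$

Integration gives $O(\nu^{n+1}(\delta+1/r))+O(r\min\{\nu^9,\nu^{n+1}\})$. Summing over all zones and using $r\nu^9=\nu/r$ proves the lemma. $\square$

The next step is a local replacement in the style of a Peierls argument. It keeps the required separation independent of $K$.

**Lemma 3.4** *There is an absolute constant $C_1$ such that every $p\in\bar U$ with $R(p)\le R^*+1/r$ has $\delta\le C_1/r$. Moreover, every classifier with (U1) and $\delta\le2C_1/r$ satisfies (U2) strictly.*

**Proof.** Choose $l$ with $\delta_l=\delta$, and let $l_1<l<l_2$ be the nearest even integers. Define a glued function $p'$ as follows:

- On the zones up to $l_1$, it is $p$ with all groups after $l_1$ deleted.
- On the at most three zones strictly between $l_1$ and $l_2$, it is $p^\circ$.
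- On the zones from $l_2$ on, it is $p$ with all groups before $l_2$ deleted.

The first part is absent if $l=0$, and the last if $l=2m$. Deletion strictly lowers the ratios in (U2), so $p'$ satisfies (U2) strictly. Its approximations therefore lie in $\bar U$ for large $s$, and $R(p')\ge R^*$.

By Lemma 3.2, the middle zones save at least $\delta/2-O(1/r)$. Let $A$ be the guard of zone $l_1$. By (2) and Lemma 3.3, the cost on $(-\infty,x_A]$ is at most $O(\nu(\delta+1/r))$. On the rest of $I_A$ the stray terms cost at most $2/r^2$, and the main term does not rise. This follows from (5) where $p_A\ge1/2$. Elsewhere the old loss exceeds $1/4$, while the new loss is at most $2\nu^2$ by (2).

The right side is symmetric. Thus $R^*\le R(p)-\delta/4+O(1/r)$, which proves the first claim.

Now assume (U1), and suppose that the strict form of (U2) fails at $A$. Then $p_{>A}(x_A)\ge\nu/4$ or $p_{<A}(x_A)\ge\nu/4$. By (U1), $p_{>A}$ is nondecreasing and $p_{<A}$ is nonincreasing. So $\epsilon\ge\nu/4$ on the part of $I_A$ to one side of $x_A$, which has mass at least $1/4$. This gives $\delta\ge\nu^2/64>2C_1/r$. $\square$

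Near the infimum, every displaced class is needed for hedging.

**Lemma 3.5** *Let $p\in\bar U$ have $\delta\le C_1/r$, and let $p'$ result from deleting one displaced class $h$ on the whole line. Then $R(p')\ge R^*+1/(6r)$.*

**Proof.** Let $h\in G_l$. Since $\delta_l\le C_1/r$, some $i\in G_l\setminus\{h\}$ has $\int_{Z_l}(p_i-1/r_l)^2f=O(r^{-2})$. Also $\int_{Z_l}r_l^{-2}f\ge(1-r^{-2})/(2r)$. By the triangle inequality,

$$\int(p_i')^2f\ge\int_{Z_l}p_i^2f\ge\frac2{5r}.$$

Form $p''$ from $p$ by giving both $h$ and $i$ the activation $z_i-\ln2$. Then $p''\in\bar U$. It agrees with $p'$, except that the output $p_i'$ is shared equally between $h$ and $i$. By (3) for $p''$, we have $p_i'\le2\nu^9$ on $I_i$. Hence

$$R^*\le R(p'')\le R(p')-\tfrac12\int(p_i')^2f+\int p_i'f_i\le R(p')-\frac1{5r}+2\nu^9+\frac1{r^2}.\qquad\square$$

**Proof of Theorem 3.1.** We first bound $R$ on $\bar U\setminus U$, which contains the boundary of $U$. Let $p$ lie in this set, with $R(p)\le R^*+1/r$. By Lemma 3.4, $\delta\le C_1/r$ and (U2) is strict. So some displaced class $h$ has the same slope as a guard $A$, and then $p_h\le\nu p_A$ everywhere. By Lemma 3.3, deleting $h$ costs at most $O(\nu/r)$. Lemma 3.5 now gives

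$$R(p)\ge R^*+\frac1{6r}-O(\nu/r)\ge R^*+\frac1{10r}.$$

Next we show that $R^*$ is attained. Take a minimizing sequence in $\bar U$. Pass to a subsequence along which each affine function $z_i-z_j$ either converges, or diverges in norm with a convergent direction. Convergence of $z_i-z_j$ is an equivalence relation, which splits the classes into clusters. At all but finitely many $x$, the activations of one cluster exceed all others by an amount that tends to infinity. The signs of the limiting affine directions decide which cluster this is, so each cluster dominates on an interval, possibly empty.

Thus the sequence converges almost everywhere to a function $p^\infty$ with $R(p^\infty)=R^*$ and $\delta\le C_1/r$. No class has output zero almost everywhere. For a guard this follows from the bound on $\delta$. For a displaced class, deletion would otherwise change $R$ by $o(1)$ along the sequence, contrary to Lemma 3.5. So every cluster has a nonempty interval, and $p^\infty$ is a glued function.

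Along the sequence, a cluster further to the right eventually has larger slopes. Hence the approximations $p^s$ satisfy (U1) for large $s$. They also have $\delta\le2C_1/r$, so they lie in $\bar U$ by Lemma 3.4. If there were two or more clusters, Lemma 2.3 would give $R(p^s)<R^*$. So there is one cluster, and the subsequence converges to a minimizer in $\bar U$. By the first paragraph it lies in $U$. Therefore $U$ is a basin of depth $1/(10r)$, and (1) counts these basins.

Finally, let $p\in U$ and let $j$ be displaced. On $I_j$ some guard has a larger output than $j$, by (2). So the accuracy is at most $2/r+r^{-2}\le3/r$. Also $R(p)\ge N(1-r^{-2})(1-\nu^9)^2>K/2$. In contrast, the glued function that equals $e_j$ on each $I_j$ has $R\le2K/r^2$. $\square$

**Remark.** The proof shows that the bottoms of each basin form a compact set, so a small neighbourhood of this set is a bounded basin. By the uniform law of large numbers, the error on an i.i.d. sample has a local minimum in each of these neighbourhoods, with probability tending to one as the sample grows. This holds both for class labels and for posterior labels $y(x)$.

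### 3.3 GAUSSIAN CLASSES WITH COLLINEAR MEANS

**Theorem 3.6** *Let $r\ge r_0$, $K\ge100r$ and $d\ge1$. Take $K$ equally likely Gaussian classes in $\mathbf R^d$ with identity covariance, whose means are collinear and pairwise at least $5\sqrt{\ln r}$ apart. Then the expected square loss of a softmax neuron with bias has at least $(K/25r)^{(1-2/r)K}$ local minima of accuracy at most $3/r$.*

**Proof.** First let $d=1$ and $\Delta=5\sqrt{\ln r}$. Cut the line at the midpoints between consecutive means. Both integrals in Definition 2.2 are at most

$$\sum_{k\ge1}e^{-(2k-1)^2\Delta^2/8}\le2e^{-\Delta^2/8}\le r^{-2},$$

so Theorem 3.1 applies.

For $d>1$, choose coordinates in which the means lie on the first axis. The remaining inputs form an independent standard Gaussian vector $g$. If $\Theta$ is their weight matrix, then $K$ times the expected loss is $\mathbf E\,R(b+\Theta g,w)$. Let $U$ be one of our basins, with minimum $R^*$ and depth $\gamma$. It suffices to show that this expectation is at least $R^*$ when $(b,w)\in U$ and $\Theta$ is small. Every bottom of $U$, extended by $\Theta=0$, is then a local minimum.

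Condition on the direction $\omega$ of $g$, and follow the ray $(b+t\Theta\omega,w)$, $t\ge0$. If it stays in $U$, then $R\ge R^*$ along it. Otherwise let $T$ be the first exit time. Since $R$ is Lipschitz in $b$, uniformly in $w$, there is a $\kappa$ proportional to $1/\|\Theta\|$ such that

$$R-R^*\ge0\ \text{ on }[0,T],\qquad R-R^*\ge\gamma/2\ \text{ on }[T,T+\kappa],\qquad R-R^*\ge-2K\ \text{ always}.$$

The length $\|g\|$ has a log-concave density, and hence a log-concave tail function. Therefore

$$\Pr(\|g\|>T+\kappa)\le\Pr(\|g\|>T)\Pr(\|g\|>\kappa).$$

The conditional mean of $R-R^*$ is thus nonnegative once $\Pr(\|g\|>\kappa)\le\gamma/(\gamma+4K)$, which holds for all small $\Theta$. $\square$

## 4 AN UPPER BOUND FOR DEEP MINIMA

For fixed $r$, the exponent in Theorem 3.1 can be improved by at most a constant factor.

**Theorem 4.1** *For any $K$ densities on the line and $0<\gamma\le1$, the function $R$ has at most $(2K/\gamma)^{CK}$ disjoint basins of depth $\gamma$, where $C$ is an absolute constant.*

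**Proof.** Let $M=\lceil13K^2/\gamma\rceil$. Cut the line into $M$ intervals of $f$-mass $K/M$, and choose a point $x_k$ in each. Every output $p_i$ is log-concave, so its total variation is at most 2. The square loss is 2-Lipschitz in the $\ell_1$ norm. Replacing $p$ by $p(x_k)$ on the $k$th interval, for every $k$, therefore changes $R$ by at most $4K^2/M$.

Consider the hyperplanes $z_j(x_k)-z_i(x_k)=t/M$ in weight space, for all $i\ne j$, all $k$, and all integers $|t|\le M^2$. There are $h\le3K^2M^3$ of them. They partition the space into at most $(2h+1)^{2K}$ convex faces.

Let $p,p'$ lie in one face, and fix $i$ and $x_k$. Recall that $1/p_i=\sum_je^{z_j-z_i}$. Corresponding terms for $p$ and $p'$ are within a factor $e^{1/M}$, or both at most $e^{-M}$, or both at least $e^M$. Hence $|p_i-p_i'|\le1/M+Ke^{-M}\le2/M$ at $x_k$. It follows that $|R(p)-R(p')|\le12K^2/M<\gamma$.

The segment between bottoms of two disjoint basins crosses the boundary of the first. So no face contains two such bottoms. $\square$

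## 5 THE REALIZABLE CASE FOR GENERAL LOSSES

We return to finite sequences of examples and neurons without bias. Let $K\ge3$, and assume:

(P): The loss $L(y,p)\ge0$ is continuous on pairs of points of the closed probability simplex, and it vanishes exactly when $y=p$.

Put $D(a,b)=L(\sigma(a),\sigma(b))$. We call $L$ *ray-monotone* if $D(a,a+tv)$ is nondecreasing in $t\ge0$ for all $a,v\in V$.

**Theorem 5.1** *Let $L$ satisfy (P).*

*(a) If $L$ is ray-monotone, then no realizable sequence gives an error function with two disjoint basins.*

*(b) Otherwise there is a $c=c(L,K)>0$ such that, for all $n,d\ge1$, some realizable sequence of at most $n$ examples in dimension $d+2K-2$ gives $\lfloor cn/d\rfloor^{(K-1)d}$ disjoint bounded basins.*

Part (a) is the argument of [AHW95, Theorem 5.1]. The error is nondecreasing along every ray that starts at a zero, so every basin contains that zero.

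For (b), write patterns as $(a,b,\mathbf x)\in V\times V\times\mathbf R^d$ and activations as $Pa+Qb+W\mathbf x$. Every pattern gets the label $\sigma(a)$, so all examples are realized by $(P,Q,W)=(I,0,0)$. We first trap $(P,Q)$ near $(0,I)$. On the plane of scalar pairs we use the coordinates $(P,Q)=(\alpha I,(\tau-\alpha)I)$. Let $\Omega_\rho$ be the product of a rectangle $|\alpha|<\alpha_0$, $|\tau-1|<\kappa$ in this plane with the open ball of radius $\rho$ in its orthogonal complement.

**Lemma 5.2** *Suppose $L$ is not ray-monotone. There are positive constants $\alpha_0\le1/8$, $\kappa\le1/2$, $\gamma$ and $n_0$ with the following property. For every $\rho>0$ there are $n_0$ examples with $\mathbf x=0$ whose error on the boundary of $\Omega_\rho$ exceeds their error at $(0,I)$ by at least $\gamma/2$.*

**Proof.** There are $a,v$ and $0<t_1<t_2$ with $D(a,a+t_1v)>D(a,a+t_2v)$. By subdividing $[t_1,t_2]$ we may assume that $\alpha_0=1-t_1/t_2\le1/8$. Let $b=a+t_2v$ and $F_0=D(a,b)$. Take the pattern $(a,b,0)$ once and the pattern $(v,v,0)$ $M$ times. On the plane their error is

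$$F=D(a,\alpha a+(\tau-\alpha)b)+M\,D(v,\tau v).$$

It equals $F_0$ at $(0,I)$. For small $\kappa$ and $\gamma$ we have $F\ge F_0+2\gamma$ on the side $\alpha=\alpha_0$ of the rectangle. For large $M$ the same holds on the sides $\tau=1\pm\kappa$. Thus the compact set

$$Y=\{(P,Q)\in\partial\Omega_\rho:F\le F_0+\gamma\}$$

contains no pair of nonnegative multiples of $I$.

Let $v_k=\frac1K\mathbf 1-e_k$. Suppose that for each $k$, every coordinate $i\ne k$ of $Pv_k$ is maximal. Then $Pv_k=\lambda_kv_k$ with $\lambda_k\ge0$. The only linear relation among the $v_k$ is $\sum_kv_k=0$, so all $\lambda_k$ agree. The same applies to $Q$. Hence at each point of $Y$ there are $i\ne k$ such that coordinate $i$ is not maximal in $Pv_k$ or in $Qv_k$.

For all $i\ne k$, consider the two patterns

$$s\,(v_k-\eta v_i,\ -\eta v_i,\ 0),\qquad s\,(-\eta v_i,\ v_k-\eta v_i,\ 0).$$

By compactness we can fix $\eta>0$ so that, at every point of $Y$ and for all $s>0$, one of these patterns has $p_i\le1/2$ for its index $i$. As $s\to\infty$, both the label of such a pattern and its output at $(0,I)$ tend to $e_i$.

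For large $s$, these $2K(K-1)$ examples therefore have arbitrarily small error at $(0,I)$. On $Y$ their error is at least

$$\mu=\min\{L(y,p):y_i\ge3/4\text{ and }p_i\le1/2\text{ for some }i\}>0.$$

Add $\lceil(F_0+\gamma)/\mu\rceil$ copies of each, with $s$ so large that they contribute at most $\gamma/2$ at $(0,I)$. The number of examples does not depend on $\rho$. $\square$

**Proof of Theorem 5.1(b).** Inside the trap we use the separation of scales and the product construction of [AHW95]. For $i=2,\dots,K$ put

$$y_i(z)=\frac{e_1+e^ze_i}{1+e^z},\qquad\ell_i(z)=L(y_i(1),y_i(z)).$$

The function $\ell_i$ is continuous, vanishes only at $1$, and has a limit at $+\infty$. Given $m\ge1$ and $\Lambda>3$, let

$$S_i(\alpha,\omega)=\sum_{t=1}^m\ell_i(\alpha+\Lambda^t\omega),\qquad J_t=\left(\tfrac12\Lambda^{-t},\tfrac32\Lambda^{-t}\right).$$

As $\Lambda\to\infty$, all terms but the $t$th become constant in $\omega$ on the closure of $J_t$, uniformly for $|\alpha|\le1/8$. So we can fix $\Lambda$ such that $S_i$ is larger at both ends of $J_t$ than at $\omega=(1-\alpha)\Lambda^{-t}$, by a positive margin that is uniform in $i$, $t$ and $\alpha$.

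Let $\mathbf u_1,\dots,\mathbf u_d$ be the unit vectors of $\mathbf R^d$, and let $g_i=-v_1-v_i$. For $i\ge2$, $k\le d$ and $t\le m$, take the pattern

$$(Tg_i-v_i,\ Tg_i,\ \Lambda^t\mathbf u_k).$$

Let $\rho=T^{-2}$, and use $\omega_{ik}=W_{ik}-W_{1k}$ as coordinates for $W$. As $T\to\infty$, only classes $1$ and $i$ survive in the label and the output of this pattern. So the error of these examples tends to $\sum_{i,k}S_i(\alpha,\omega_{ik})$, uniformly for bounded $W$ and for $(P,Q)$ in the closure of $\Omega_\rho$. Fix $T$ so large that the margin persists. Then add more than $2(K-1)dm\max L/\gamma$ copies of the examples of Lemma 5.2. For a suitable $c$, at most $dm/c$ examples are needed in all.

Consider the $m^{(K-1)d}$ disjoint sets

$$\{(P,Q,W):(P,Q)\in\Omega_\rho,\ \omega_{ik}\in J_{t(i,k)}\text{ for all }i,k\},\qquad t(i,k)\in\{1,\dots,m\}.$$

At a boundary point with $(P,Q)\in\partial\Omega_\rho$, moving $(P,Q)$ to $(0,I)$ lowers the error. At any other boundary point some $\omega_{ik}$ is an end of its interval, and moving it to $(1-\alpha)\Lambda^{-t(i,k)}$ lowers the error. So the minimum over the closure is attained only in the interior, and each set is a bounded basin. Take $m=\lfloor cn/d\rfloor$. If this is zero there is nothing to prove. $\square$

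**Theorem 5.3** *Let $K\ge3$ and $L(y,p)=\psi(\|y-p\|_*)$, where $\|\cdot\|_*$ is a norm on $V$ and $\psi$ is continuous and strictly increasing with $\psi(0)=0$. Then $L$ is ray-monotone if and only if $\|\cdot\|_*$ is a multiple of the $\ell_1$ norm. In particular, Theorem 5.1(b) applies to the square loss.*

**Proof.** Let $p^t=\sigma(a+tv)$. Then $\frac12\|p^t-p^0\|_1$ is the maximum of $\sum_{i\in S}(p_i^t-p_i^0)$ over the upper level sets $S$ of $v$. Each of these sums is nondecreasing in $t$. So the $\ell_1$ norm gives a ray-monotone loss.

Conversely, let $L$ be ray-monotone. Let $y$ have support $S$, and let $p$ and $p'$ both have as support the complement of $S$. For $i\in S$ put $a_i=\ln y_i$ and $v_i=0$. For $i\notin S$ put

$$a_i=-s+2\ln p_i-\ln p_i',\qquad v_i=2s+\ln p_i'-\ln p_i.$$

As $s\to\infty$, the outputs $\sigma(a)$, $\sigma(a+v)$ and $\sigma(a+2v)$ tend to $y$, $p$ and $p'$. Hence $\|y-p\|_*\le\|y-p'\|_*$, and exchanging $p$ and $p'$ gives equality. Since a norm is even, the value does not depend on $y$ either, but only on $S$.

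As $S$ varies, the vectors $y-p$ are dense in the $\ell_1$ sphere of radius 2 in $V$. So $\|\cdot\|_*$ takes finitely many values on that sphere. For $K\ge3$ the sphere is connected, and the norm is therefore constant on it. $\square$

### References

[AHW95] P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems 8*, pages 316–322, 1995.

[JZB+16] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. In *Advances in Neural Information Processing Systems 29*, 2016.

[KW01] J. Kivinen and M. K. Warmuth. Relative loss bounds for multidimensional regression problems. *Machine Learning*, 45:301–329, 2001.

[LB18] T. Laurent and J. von Brecht. The multilinear structure of ReLU networks. In *ICML*, 2018. arXiv:1712.10132.

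[MBB20] A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. In *Mathematical and Scientific Machine Learning*, 2020. arXiv:1912.02143.

[MBM18] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46(6A):2747–2774, 2018.

[MS26] A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

[SS16] I. Safran and O. Shamir. On the quality of the initial basin in overspecified neural networks. In *ICML*, 2016. arXiv:1511.04210.

[SS18] I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. In *ICML*, 2018. arXiv:1712.08968.

[TWTE26] K. C. Tsiolis, D. Wu, C. Thrampoulidis, and M. A. Erdogdu. SGD in multiclass logistic regression: sequential learning and scaling laws. arXiv:2609.07868, 2026.
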